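\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bo}{\mathbf o}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\bu}{\mathbf u}
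\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\tz}{\tilde{\mathbf z}}
\newcommand{\tv}{\tilde{\mathbf v}}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cW}{\mathcal W}
\newcommand{\ind}{\mathbf 1}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\res}{\mathrm{res}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Universality of approximate message passing with heavy-tailed or sparse matrices: optimal rates and logarithmic horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
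We prove quantitative state evolution for approximate message passing (AMP) with Lipschitz nonlinearities and a rectangular matrix of independent, centered, variance-normalized entries. The entry laws may depend on the position and on the dimension. Under a weak fourth-moment bound, which allows the fourth moment to be infinite, the trajectory can be coupled with a sample from its Gaussian state evolution at a Euclidean distance that does not grow with the dimension. Pseudo-Lipschitz statistics then converge at the optimal rate $n^{-1/2}$. The dependence on the tail constant is also optimal, and gives the rate $d^{-1/2}$ for sparse matrices of polynomial degree $d$. Convergence is almost sure along the full sequence whenever the matrix entries remain bounded. For entries drawn from a fixed law $U$, we determine exactly when the number of iterations may grow. State evolution holds for all horizons $o(\log n)$ if and only if $x^4\PP(|U|>x)$ is bounded, and up to a multiple of $\log n$ if and only if this quantity tends to zero. The state evolution covariances may be singular. The proof replaces the entries by Gaussian noise in increasing order of size, and applies Gaussian conditioning to the noise.
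\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the recovery of a signal $\bx_0\in\R^N$ from the $n$ observations
\[
\mathbf y=\bA\bx_0+\bw .
\]
Approximate message passing (AMP) is an iterative method for this problem whose coordinates behave, in high dimension, like samples from a Gaussian process called the state evolution. For Gaussian $\bA$ this is a theorem of Bayati and Montanari \cite{BM11}, based on a conditioning argument of Bolthausen \cite{Bol14}. For other matrices, one would like to know which entry laws are allowed, how fast the convergence is, and for how many iterations the description stays valid.

Dwivedi and Kim \cite{DK26} recently proved state evolution for $A_{ij}=U_{ij}/\sqrt n$ when the $U_{ij}$ are independent and standardized and their fourth powers are uniformly integrable. Their theorem concerns $C^1$ Lipschitz nonlinearities and a fixed number $T$ of iterations. It gives convergence in probability without a rate, and almost-sure convergence along a subsequence.

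This paper weakens the hypotheses of that theorem and strengthens its conclusion. Our bounds depend on the matrix through the size $K$ of its largest entry and through the tail parameter
\begin{equation}\label{eq:nu}
\nu_n:=1\vee\max_{i,j}\ \sup_{0<R\le\sqrt n}R^2\,\E\bigl[U_{ij}^2\,;\,|U_{ij}|\ge R\bigr].
\end{equation}
This parameter is bounded under a weak fourth-moment condition, and is of order $n/d$ for a sparse matrix of average degree $d$. Theorem~\ref{thm:coupling} couples the whole trajectory with an i.i.d.\ sample from state evolution at an \emph{unnormalized} Euclidean distance of order $K^{O(T)}\sqrt{\nu_n}$. From this we obtain the optimal rate $\sqrt{\nu_n/n}$, almost-sure convergence along the full sequence, and horizons of order $\log n$ (Theorem~\ref{thm:main}). For a fixed entry law, the resulting tail conditions for logarithmic horizons are necessary as well as sufficient (Theorem~\ref{thm:iff}).

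Asymptotic universality at a fixed horizon was proved in \cite{BLM15,CL21,WZF24}. It has been extended to sparse variance profiles \cite{Hac24}, non-separable maps \cite{LWF25}, and general first-order methods \cite{DGPZ26,GJKP26}. Finite-sample results for Gaussian matrices include \cite{RV18,LW22,BHX25}. The closest Gaussian result is that of Reeves \cite{Ree25}, who constructs a dimension-free coupling and reaches logarithmic horizons when the covariance is well conditioned. For non-Gaussian independent entries, the closest quantitative results we know are those of Han \cite[Theorems~2.1 and 2.2]{Han25}, which assume sub-Gaussian tails. They compare entrywise expectations with error $(\log n)^{CT^3}n^{-1/2}$ for $C^3$ maps, and empirical averages with error $(\log n)^{CT^3}n^{-1/(CT^3)}$ for Lipschitz maps. The corresponding horizons are $o((\log n/\log\log n)^{1/3})$ and $o((\log n/\log\log n)^{1/6})$. Rates for rank-one quadratic sensing are proved in \cite{NLS26}.

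Dwivedi and Kim show that the conditioning identity characterizes Gaussian entries. We therefore apply it only to the Gaussian summand of an interpolating matrix $\bX_s+\sigma_s\bG$. It projects the derivative of the law of this matrix onto the directions that the algorithm has queried, and no second derivative of the algorithm is needed. Several ingredients come from earlier work. Bounding a Wasserstein distance by the speed of a Gaussian smoothing goes back to Otto and Villani \cite{OV00}. Bonis \cite{Bon20} combined this with a time-dependent truncation in the central limit theorem, and the use of an intermediate law with the right third moment is inspired by Rio \cite{Rio09}. Replacement of entries at random times also appears in \cite{DK26}. Proposition~\ref{prop:gauss} is a rectangular version of the construction in \cite{Ree25}, and Lemma~\ref{lem:dither} quantifies a perturbation device from \cite{BMN20}. The main new step is the comparison in Proposition~\ref{prop:compare}.

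Section~\ref{sec:setup} states the results. Section~\ref{sec:gauss} treats Gaussian matrices, Section~\ref{sec:univ} proves the comparison, and Section~\ref{sec:proof} combines the two. Section~\ref{sec:sharp} contains the lower bounds, and Section~\ref{sec:scope} gives examples and limitations.

\section{Setup and Main Results}\label{sec:setup}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\bA^*$ for the transpose. The average of the entries of a vector or array is $\av{\cdot}$. Scalar functions act coordinatewise. The $n\times N$ matrix $\bG$ has i.i.d.\ $\mathcal N(0,1)$ entries, and $Z$ is a standard Gaussian variable. The $p$-Wasserstein distance between the laws of two random vectors is $\cW_p$. A function $\phi$ is in $\PL(2)$, with constant $L_\phi$, if $|\phi(x)-\phi(y)|\le L_\phi(1+\|x\|+\|y\|)\|x-y\|$.

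Constants $C$ and $n_0$ may change from line to line. They depend only on the parameters $\varepsilon,\rho,L$ below, on the laws of the side data, and on the moment exponents in use. They do not depend on $n$, $T$, $K$, or $\nu_n$.

\subsection{The algorithm and the assumptions}

We study the same recursion as \cite{BM11,DK26}. Starting from $\bh^0=\mathbf 0$ and $\bmm^{-1}=\mathbf 0$, let
\begin{equation}\label{eq:amp}
\begin{aligned}
\bq^t&=f_t(\bh^t,\bx_0),&\qquad \bb^t&=\bA\bq^t-\lambda_t\bmm^{t-1},\\
\bmm^t&=g_t(\bb^t,\bw),& \bh^{t+1}&=\bA^*\bmm^t-\xi_t\bq^t
\end{aligned}
\end{equation}
for $0\le t\le T$. With $\rho_n=n/N$, the \emph{empirical} Onsager coefficients are $\lambda_t=\rho_n^{-1}\av{\partial_1f_t(\bh^t,\bx_0)}$ and $\xi_t=\av{\partial_1g_t(\bb^t,\bw)}$.

\begin{assumption}[Matrix]\label{ass:matrix}
$A_{ij}=U_{ij}/\sqrt n$, where the $U_{ij}$ are independent with mean $0$ and variance $1$. Moreover, $\rho_n\to\rho\in(0,\infty)$, and $\nu_n\le n^{1-\varepsilon}$ for some $\varepsilon\in(0,1)$ and all large $n$.
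\end{assumption}

We discard finitely many $n$, so that $\nu_n\le n^{1-\varepsilon}$ and $\rho/2\le\rho_n\le2\rho$ always hold. A uniformly bounded moment of any order above two implies the condition on $\nu_n$. Under the \emph{weak fourth-moment condition}
\begin{equation}\label{eq:weak4}
\sup_{n,i,j}\ \sup_{x>0}\ x^4\,\PP(|U_{ij}|>x)<\infty,
\end{equation}
we have $\nu_n=O(1)$, and a union bound gives $\max_{ij}|A_{ij}|=O_\PP(1)$.

\begin{assumption}[Nonlinearities]\label{ass:maps}
For some $L\ge1$ and all $t\le T$, the Borel maps $f_t,g_t$ are $L$-Lipschitz in the first argument, and $|f_t(0,y)|\vee|g_t(0,y)|\le L(1+|y|)$. The functions $\partial_1f_t,\partial_1g_t$ are Borel, bounded by $L$, and equal to the partial derivatives where these exist. The Gaussian variables of Definition~\ref{def:SE} have variances at most $L^2$.
\end{assumption}

For fixed $T$, the variance bound can always be met by increasing $L$.

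\begin{assumption}[Side data]\label{ass:side}
The coordinates of $\bx_0$ and of $\bw$ are i.i.d.\ copies of variables $X_0$ and $W$ with all moments finite. The objects $\bx_0,\bw,\bA$ are independent.
\end{assumption}

\subsection{Preliminaries}\label{sec:prelim}

We use two published inequalities and one estimate that is proved in Appendix~\ref{app:norm}.

\begin{lemma}[Rosenthal's inequality \cite{Pin94}]\label{lem:ros}
For $r\ge2$ and independent random vectors $Y_i$ in a Hilbert space,
\[
\Bigl\|\sum_i(Y_i-\E Y_i)\Bigr\|_{L^r}\le C_r\Bigl(\sum_i\E\|Y_i\|^2\Bigr)^{1/2}+C_r\Bigl(\sum_i\E\|Y_i\|^r\Bigr)^{1/r}.
\]
In particular, the average of $d$ i.i.d.\ copies of $Y$ is within $2C_rd^{-1/2}\|Y\|_{L^r}$ of $\E Y$ in $L^r$.
\end{lemma}

\begin{theorem}[Speed of a curve of measures {\cite[Theorem~8.3.1]{AGS08}}]\label{thm:ags}
Let $p>1$, and let $(\eta_s)_{a\le s\le b}$ be a weakly continuous curve of probability measures supported in a fixed ball of $\R^d$. Let $v_s(x)$ be a Borel vector field. Suppose that for every $\psi\in C_c^\infty(\R^d)$ the map $s\mapsto\int\psi\,d\eta_s$ is absolutely continuous, with derivative $\int\nabla\psi\cdot v_s\,d\eta_s$ almost everywhere. Then $\cW_p(\eta_a,\eta_b)\le\int_a^b\|v_s\|_{L^p(\eta_s)}\,ds$.
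\end{theorem}

\begin{lemma}[Operator norm]\label{lem:norm}
Let $K,q\ge1$. Let $\bX\in\R^{n\times N}$ have independent entries with $|X_{ij}|\le CK\sqrt n$, $\E X_{ij}^2\le C$, and $\E[X_{ij}^2;|X_{ij}|\ge R]\le C\nu_nR^{-2}$ for $R\le\sqrt n$. If $\|\E\bX\|\le C\sqrt n$, then $(\E\|\bX\|^r)^{1/r}\le C_qK\sqrt n$ for $1\le r\le q\log n$. Hence $\PP(\|\bX\|>3C_qK\sqrt n)\le n^{-q}$.
\end{lemma}

\subsection{State evolution}

\begin{definition}[State evolution]\label{def:SE}
Let $H^0=0$. The centered Gaussian vectors $(B^0,\dots,B^T)$ and $(H^1,\dots,H^{T+1})$ are independent of each other and of $(X_0,W)$. Their covariances are defined recursively by
\[
\E B^rB^t=\rho^{-1}\E f_r(H^r,X_0)f_t(H^t,X_0),\qquad
\E H^{r+1}H^{t+1}=\E g_r(B^r,W)g_t(B^t,W).
\]
The \emph{deterministic} Onsager coefficients are $\lambda_t=\rho^{-1}\E\partial_1f_t(H^t,X_0)$ and $\xi_t=\E\partial_1g_t(B^t,W)$.
\end{definition}

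A \emph{state evolution sample} is a pair of arrays $(\tilde\bb^0,\dots,\tilde\bb^T)$ and $(\tilde\bh^1,\dots,\tilde\bh^{T+1})$, independent of $(\bx_0,\bw)$, whose $n$ and $N$ rows are independent copies of these two Gaussian vectors. Given a coupling of such a sample with $(\bA,\bx_0,\bw)$, put
\[
\Delta^2:=\sum_{t=0}^T\bigl(\|\bb^t-\tilde\bb^t\|^2+\|\bh^{t+1}-\tilde\bh^{t+1}\|^2\bigr).
\]
The iterates themselves have norms of order $\sqrt n$. For $\phi\in\PL(2)$ on $\R^{T+2}$, put
\begin{align*}
\Err(\phi):={}&\bigl|\av{\phi(\bh^1,\dots,\bh^{T+1},\bx_0)}-\E\phi(H^1,\dots,H^{T+1},X_0)\bigr|\\
&+\bigl|\av{\phi(\bb^0,\dots,\bb^T,\bw)}-\E\phi(B^0,\dots,B^T,W)\bigr|.
\end{align*}

Two numbers measure the conditioning of the state evolution. From each of the two Gaussian sequences, delete every variable that is almost surely a linear combination of its predecessors. Let $\gamma\in(0,1]$ be a lower bound for the eigenvalues of the covariance matrices of the retained variables. Let $\alpha\ge1$ bound the $\ell^1$ norm of the coefficients that express each deleted variable through the retained ones. These numbers exist for every state evolution, singular or not, and do not depend on $n$.

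For the empirical coefficients we use one of the following conditions.
\begin{enumerate}
\item[(D0)] Almost surely, $\partial_1f_t$ is continuous at $(H^t,X_0)$ for $1\le t\le T$, and $\partial_1g_t$ is continuous at $(B^t,W)$ for $0\le t\le T$.
\item[(D1)] The functions $\partial_1f_t$ and $\partial_1g_t$ are $L$-Lipschitz in the first argument for $t\le T$.
\end{enumerate}

\subsection{Main results}

Let $\cM_K$ be the event $\{\max_{ij}|A_{ij}|\le K\}$.

\begin{theorem}[Coupling with state evolution]\label{thm:coupling}
Let Assumptions~\ref{ass:matrix}--\ref{ass:side} hold. Run \eqref{eq:amp} with the deterministic coefficients or, under \textup{(D1)}, with the empirical ones. For every $p\ge1$ there is a constant $C$ such that the following hold for all $n$, $T$, and $K\ge1$.
\begin{enumerate}
\item[\textup{(a)}] There is a coupling such that, for all $u\ge1$,
\[
\PP\Bigl(\cM_K\cap\Bigl\{\Delta\wedge\sqrt n>(C\alpha K)^{4T+6}\bigl(\gamma^{-3/2}\sqrt{\nu_n}\,u+\sqrt n\,|\rho_n-\rho|\bigr)\Bigr\}\Bigr)\le u^{-p}.
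\]
\item[\textup{(b)}] Whatever the values of $\alpha$ and $\gamma$, there is a coupling such that
\[
\PP\Bigl(\cM_K\cap\Bigl\{\Delta\wedge\sqrt n>(CK)^{4T+6}\sqrt n\,\bigl((\nu_n/n)^{1/9}+|\rho_n-\rho|\bigr)\Bigr\}\Bigr)\le n^{-p}.
\]
\end{enumerate}
\end{theorem}

Suppose that $T$ is fixed, that \eqref{eq:weak4} holds, and that $\rho_n-\rho=O(n^{-1/2})$. Then part (a) bounds $\Delta$ by a constant independent of $n$, with probability as close to one as desired.

\begin{theorem}[Rate, almost-sure convergence, and growing horizons]\label{thm:main}
Let Assumptions~\ref{ass:matrix}--\ref{ass:side} hold. The statements below hold for the deterministic coefficients. For the empirical coefficients, \textup{(a)} and \textup{(c)} hold under \textup{(D1)}, and \textup{(b)} holds under \textup{(D0)}.
\begin{enumerate}
\item[\textup{(a)}] Fix $T$ and $\phi\in\PL(2)$. If $\max_{ij}|A_{ij}|=O_\PP(1)$, then
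\[
\Err(\phi)=O_\PP\bigl(\sqrt{\nu_n/n}+|\rho_n-\rho|\bigr).
\]
In particular, \eqref{eq:weak4} gives $\Err(\phi)=O_\PP(n^{-1/2}+|\rho_n-\rho|)$.
\item[\textup{(b)}] Fix $T$ and $\phi\in\PL(2)$. Then $\sum_n\PP(\cM_K\cap\{\Err(\phi)>\eta\})<\infty$ for all $K\ge1$ and $\eta>0$. Hence $\Err(\phi)\to0$ in probability if $\max_{ij}|A_{ij}|=O_\PP(1)$. On any common probability space, $\Err(\phi)\to0$ almost surely on the event $\{\sup_n\max_{ij}|A_{ij}|<\infty\}$.
\item[\textup{(c)}] Suppose that one $L$ serves for all $t$, and that $\rho_n-\rho=O(n^{-1/2})$. There is $c>0$ with the following property. If $K_n\ge2$, $\PP(\cM_{K_n})\to1$, and $(T_n+1)\log K_n\le c\log n$, then $\Err(\phi_n)=O_\PP(n^{-\varepsilon/20})$ at horizon $T_n$, for all $\phi_n\in\PL(2)$ with bounded constants.
\end{enumerate}
\end{theorem}

The hypotheses of the main theorem of \cite{DK26} imply Assumptions~\ref{ass:matrix}--\ref{ass:side}, \eqref{eq:weak4}, and (D0). Its convergence statement is therefore a special case of part (b).

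For the last theorem, an \emph{algorithm} is a choice of side-data laws and of maps $(f_t,g_t)_{t\ge0}$ that satisfies Assumptions~\ref{ass:maps} and \ref{ass:side} with one $L$ for all $t$, run as in Theorem~\ref{thm:coupling}. State evolution \emph{holds up to $T_n$} if $\Err(\phi_n)\to0$ in probability at horizon $T_n$, for all $\phi_n\in\PL(2)$ with bounded constants.

\begin{theorem}[Exact tail conditions for logarithmic horizons]\label{thm:iff}
Let $n=N$, and let the $U_{ij}$ be i.i.d.\ copies of a fixed variable $U$ with mean $0$ and variance $1$. Put $\tau:=\limsup_{x\to\infty}x^4\PP(|U|>x)$.
\begin{enumerate}
\item[\textup{(a)}] State evolution holds up to every $T_n=o(\log n)$, for every algorithm, if and only if $\tau<\infty$.
\item[\textup{(b)}] Every algorithm admits $c>0$ such that state evolution holds up to $\lfloor c\log n\rfloor$ if and only if $\tau=0$.
\end{enumerate}
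\end{theorem}

Proposition~\ref{prop:lower} shows that the factor $\sqrt{\nu_n}$ in Theorems~\ref{thm:coupling}(a) and \ref{thm:main}(a) is optimal.

\section{Gaussian Matrices and Adaptive Conditioning}\label{sec:gauss}

Put $m=2T+2$. In Sections~\ref{sec:gauss}--\ref{sec:proof} we assume $n\ge n_0$ and $m\le\log n$. Otherwise $C^m\ge\sqrt n$ for a suitable $C$, and Theorem~\ref{thm:coupling} is trivial.

\subsection{A single-index recursion and its residuals}

For $0\le t\le T$, set
\[
(\bz_{2t+1},\bv_{2t+1},F_{2t+1})=(\bb^t,\bq^t,f_t),\qquad
(\bz_{2t+2},\bv_{2t+2},F_{2t+2})=(\bh^{t+1},\bmm^t,g_t).
\]
Let $(\bA_k,\bw_k,W_k,a_k)$ equal $(\bA,\bw,W,\rho^{-1})$ for odd $k$ and $(\bA^*,\bx_0,X_0,1)$ for even $k$. Write $k\equiv l$ if $k$ and $l$ have the same parity. With $\bz_0=\mathbf 0$ and $\bv_0=\mathbf 0$, the recursion becomes
\begin{equation}\label{eq:single}
\bv_k=F_k(\bz_{k-1},\bw_{k-1}),\qquad \bz_k=\bA_k\bv_k-c_k\bv_{k-1},\qquad1\le k\le m.
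\end{equation}
The empirical coefficient is $c_k=n^{-1}\sum_j\partial_1F_k(z_{k-1,j},w_{k-1,j})$. Relabel the Gaussian variables as $Z_k$ in the same way, with $Z_0=V_0=0$. Then, for $k\equiv l$,
\begin{equation}\label{eq:SE}
V_k:=F_k(Z_{k-1},W_{k-1}),\qquad \E Z_kZ_l=a_k\E V_kV_l,
\end{equation}
and the deterministic coefficient is $\bar c_k=a_k\E\partial_1F_k(Z_{k-1},W_{k-1})$. Both coefficients are bounded by $C$, and $\|V_k\|_{L^r}\le C_r$.

For a state evolution sample $\tz=(\tz_1,\dots,\tz_m)$, let $\tv_k=F_k(\tz_{k-1},\bw_{k-1})$, with $\tz_0=\mathbf 0$ and $\tv_0=\mathbf 0$. Its \emph{residuals} are
\[
\br_k(\bA):=\bA_k\tv_k-\bar c_k\tv_{k-1}-\tz_k,\qquad \res(\bA):=\max_k\|\br_k(\bA)\|.
\]
Our aim is to couple $\bA$ with $\tz$ so that $\res(\bA)$ is small.

Let $\cI$ be the set of retained indices. For $j\notin\cI$, write $Z_j=\sum_l\alpha_{jl}Z_l$, where $l\in\cI$, $l<j$, and $l\equiv j$. Gram--Schmidt orthogonalization of $(Z_k)_{k\in\cI}$ within each parity gives independent standard Gaussians $\hat Z_k$. Let $\hat V_k$ be the same linear combination of the $V_l$. Its coefficient vector has norm at most $\gamma^{-1/2}$, so $\|\hat V_k\|_{L^r}\le C_r\sqrt{m/\gamma}$. By \eqref{eq:SE}, $a_k\E\hat V_k\hat V_l=\delta_{kl}$ for $k\equiv l$, and for every $j\le m$,
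\[
Z_j=\sum_k\Omega_{jk}\hat Z_k,\qquad V_j=\sum_k\Omega_{jk}\hat V_k,\qquad\sum_k\Omega_{jk}^2\le L^2 .
\]
These sums run over $k\in\cI$ with $k\le j$ and $k\equiv j$. Denote by $\bzeta_k$ and $\sqrt n\,\bu_k$ the sample vectors that correspond to $\hat Z_k$ and $\hat V_k$.

\begin{lemma}[Whitened residuals]\label{lem:white}
For $k\not\equiv l$ in $\cI$, let $\eta_{kl}=a_k\E\hat Z_l\hat V_k$. Almost surely, for every matrix $\bA$ and every $j\le m$,
\begin{equation}\label{eq:white}
\br_j(\bA)=\sum_k\Omega_{jk}\Bigl(\sqrt n\,\bA_k\bu_k-\bzeta_k-\sqrt n\sum_{l<k,\ l\not\equiv k}\eta_{kl}\bu_l\Bigr).
\end{equation}
In particular, $\br_j(\bA)=\sum_l\alpha_{jl}\br_l(\bA)$ for $j\notin\cI$.
\end{lemma}

\begin{proof}
By independence, $\eta_{kl}=0$ for $l>k$. Gaussian integration by parts gives
$\sum_k\Omega_{jk}\eta_{kl}=a_j\E\hat Z_lV_j=\bar c_j\Omega_{j-1,l}$, where $\Omega_{0l}=0$. Thus the three terms in \eqref{eq:white} sum to $\bA_j\tv_j$, $\tz_j$, and $\bar c_j\tv_{j-1}$ respectively. The last claim follows from $\Omega_{jk}=\sum_l\alpha_{jl}\Omega_{lk}$.
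\end{proof}

\subsection{The Gaussian coupling}

The next lemma is the conditioning principle of \cite{Bol14,BM11}. Projections on $\R^{n\times N}$ are orthogonal for the Frobenius inner product.

\begin{lemma}[Adaptive conditioning]\label{lem:cond}
Let $0=\cP_0\le\cP_1\le\dots\le\cP_m$ be random projections, and let $\cF_k=\sigma(\cP_1\bG,\dots,\cP_k\bG)$. Suppose that each $\cP_k$ is $\cF_{k-1}$-measurable. Given $\cF_{k-1}$, the matrices $(\cP_k-\cP_{k-1})\bG$ and $(I-\cP_k)\bG$ are independent standard Gaussians on the ranges of these two projections. Given $\cF_k$, the second matrix has the same law.
\end{lemma}

\begin{proof}
Suppose that $(I-\cP_{k-1})\bG$ is standard Gaussian on its range given $\cF_{k-1}$. Under this conditioning $\cP_k$ is fixed, and orthogonal components of a standard Gaussian are independent. This gives the first claim. The second follows because $\cF_k$ is generated by $\cF_{k-1}$ and $(\cP_k-\cP_{k-1})\bG$. Induction on $k$ completes the proof.
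\end{proof}

\begin{proposition}[Gaussian residuals]\label{prop:gauss}
Suppose $\rho=\rho_n$, and let $\bG$ be independent of the side data. There is a state evolution sample with $\|\res(\bG/\sqrt n)\|_{L^r}\le C_r^m\gamma^{-1}$ for every $r\ge2$.
\end{proposition}

\begin{proof}
All indices in this proof lie in $\cI$. We construct the vectors $\bzeta_k$ in order. The side data and $(\bzeta_l)_{l<k}$ determine $\bu_k$. Let $\bo_k$ be the normalized component of $\bu_k$ orthogonal to $\{\bo_l:l<k,\ l\equiv k\}$. If that component vanishes, choose measurably any unit vector orthogonal to this set. Let $P_k$ be the projection onto the span of $\{\bo_l:l<k,\ l\not\equiv k\}$. With new independent standard Gaussian vectors $\bzeta_k'$, set
\[
\bzeta_k=(I-P_k)\bG_k\bo_k+P_k\bzeta_k',
\]
where $\bG_k$ is $\bG$ for odd $k$ and $\bG^*$ for even $k$. The functionals $(I-P_k)\bG_k\bo_k$ of $\bG$ are orthogonal to the functionals $\bG_l\bo_l$, $l<k$. Apply Lemma~\ref{lem:cond} conditionally on the side data and the $\bzeta'_l$, and note that $\bzeta_k'$ is not used before step $k$. It follows that $\bzeta_k$ is standard Gaussian given the past. Hence $\tz_j=\sum_k\Omega_{jk}\bzeta_k$ is a state evolution sample.

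For $l<k$ with $l\not\equiv k$, we have $P_l\bo_k=\mathbf 0$, so $\bo_l^*\bG_k\bo_k=\bo_k^*\bG_l\bo_l=\bo_k^*\bzeta_l$. Summing over such $l$,
\[
\bG_k\bo_k=\bzeta_k+\sum_l(\bo_k^*\bzeta_l-\bo_l^*\bzeta_k)\,\bo_l .
\]
Let $\epsilon_1=\max_k\|\bo_k-\bu_k\|$. The bracket in \eqref{eq:white} for $\bA=\bG/\sqrt n$ then has norm at most
\begin{equation}\label{eq:gaussres}
\epsilon_1\|\bG\|+\sum_l\Bigl(|\bo_l^*\bzeta_k|+|\bu_k^*\bzeta_l-\sqrt n\,\eta_{kl}|+\epsilon_1\|\bzeta_l\|+\epsilon_1\sqrt n\,|\eta_{kl}|\Bigr).
\end{equation}
Here $\bo_l^*\bzeta_k$ is standard Gaussian and $|\eta_{kl}|\le C$. Since $\rho=\rho_n$, the vector $\bu_k$ has $na_k$ coordinates. Thus $\E\bu_k^*\bzeta_l=\sqrt n\,\eta_{kl}$, and Lemma~\ref{lem:ros} bounds the second summand by $C\sqrt{m/\gamma}$ in $L^r$. In the same way, $\epsilon_0:=\max_{k\equiv l}|\bu_k^*\bu_l-\delta_{kl}|$ is at most $Cm^3\gamma^{-1}n^{-1/2}$ in $L^{2r}$.

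It remains to check that $\epsilon_1\le C^m\epsilon_0$. If $\epsilon_0>1$, then $\epsilon_1\le1+\sqrt{1+\epsilon_0}\le3\epsilon_0$. Otherwise it follows by induction from
\[
\|\bo_k-\bu_k\|\le\epsilon_0+2\sum_{l<k,\ l\equiv k}|\bu_k^*\bo_l|\le\epsilon_0+2\sum_{l<k,\ l\equiv k}\bigl(\epsilon_0+2\|\bo_l-\bu_l\|\bigr).
\]
The norms $\|\bG\|$ and $\|\bzeta_l\|$ are at most $C\sqrt n$ in $L^{2r}$, so H\"older's inequality in \eqref{eq:gaussres} proves the claim.
\end{proof}

\section{Universality in Wasserstein Distance}\label{sec:univ}

Fix $p\ge12$, and let $\bom_k=1+|\bw_k|$ coordinatewise. Call the side data \emph{regular} if $\av{\bom_0^{6p}}+\av{\bom_1^{6p}}$ is at most twice its expectation. Throughout this section, the side data are fixed and regular.

\subsection{A constrained recursion}

The comparison needs the vectors multiplied by the matrix to be delocalized and linearly independent. We enforce the first property by a projection and the second by a cutoff. Choose a constant $B$ such that
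\begin{equation}\label{eq:B}
\E\exp\bigl(4pL^2(1+L|Z|)^2/B^2\bigr)\le2,
\end{equation}
and define the closed convex sets
\[
\cK_k=\bigl\{\bv:\ \av{\exp(\bv^2/(B\bom_{k-1})^2)}\le3\bigr\}.
\]
By the Cauchy--Schwarz inequality and regularity,
\begin{equation}\label{eq:Kmom}
\av{\bom_{k-1}^2|\bv|^r}\le C\qquad(\bv\in\cK_k,\ 0\le r\le2p).
\end{equation}
For any $\bz=(\bz_1,\dots,\bz_m)$, let $\bv_k(\bz)$ be the Euclidean projection of $F_k(\bz_{k-1},\bw_{k-1})$ onto $\cK_k$, and let $\bv_0(\bz)=\mathbf 0$. This is an $L$-Lipschitz function of $\bz_{k-1}$, with norm at most $C\sqrt n$. Let $\bz^\circ(\bA)$ be the solution of
\begin{equation}\label{eq:constrained}
\bz_k=\bA_k\bv_k(\bz)-\bar c_k\bv_{k-1}(\bz)\quad(k\in\cI),\qquad
\bz_k=\sum_l\alpha_{kl}\bz_l\quad(k\notin\cI).
\end{equation}
Suppose that $\bz$ satisfies each equation in \eqref{eq:constrained} up to an error of norm $\delta$. Subtraction gives $\|\bz_k-\bz_k^\circ\|\le C\alpha(1+\|\bA\|)\max_{l<k}\|\bz_l-\bz^\circ_l\|+\delta$. Therefore
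\begin{equation}\label{eq:stab}
\|\bz-\bz^\circ(\bA)\|\le\bigl(C\alpha(1+\|\bA\|)\bigr)^m\delta .
\end{equation}

Form two matrices from the columns $n^{-1/2}\bv_k(\bz)$, $k\in\cI$, one for each parity. Let $\varsigma(\bz)$ be the minimum of $1$ and all their singular values. This function is $(L/\sqrt n)$-Lipschitz. With $C_1=2L\sqrt{1+2/\rho}$, define
\begin{gather*}
\cG=\bigl\{\bz:\ \|\bz\|\le C_1\sqrt{mn},\ \ \varsigma(\bz)\ge\sqrt\gamma/2,\ \ F_k(\bz_{k-1},\bw_{k-1})\in\cK_k\text{ for all }k\bigr\},\\
\chi(\bz)=\Bigl(1-\frac{4L\operatorname{dist}(\bz,\cG)}{\sqrt{\gamma n}}\Bigr)_+,\qquad
\Theta(\bz)=\chi(\bz)\,(\bz,\sqrt n),
\end{gather*}
with $\chi=0$ if $\cG$ is empty. Where $\chi>0$, we have $\varsigma\ge\sqrt\gamma/4$ and $\|\bz\|\le C\sqrt{mn}$. Hence $\Theta$ is bounded by $C\sqrt{mn}$ and is $C\sqrt{m/\gamma}$-Lipschitz. Moreover,
\begin{equation}\label{eq:invert}
\|\bz-\bz'\|\wedge\sqrt n\le C\sqrt m\,\|\Theta(\bz)-\Theta(\bz')\|\qquad\text{for }\bz'\in\cG.
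\end{equation}
Indeed, the last coordinate gives $(1-\chi(\bz))\sqrt n\le\|\Theta(\bz)-\Theta(\bz')\|$, which settles the case $\chi(\bz)=0$. In the other case, use $\|\bz-\bz'\|\le\|\chi(\bz)\bz-\bz'\|+(1-\chi(\bz))\|\bz\|$.

For $\bY\in\R^{n\times N}$, put
\[
\cH(\bY)=\Theta\bigl(\bz^\circ(\bY/\sqrt n)\bigr),\qquad
\Gamma(\bY)=\gamma^{-1/2}\bigl(C\alpha(1+\|\bY\|/\sqrt n)\bigr)^m .
\]
By \eqref{eq:stab}, with the subscript $k$ again indicating a transpose for even $k$,
\begin{equation}\label{eq:Hlip}
\|\cH(\bY)-\cH(\bY')\|\le\frac{\Gamma(\bY)}{\sqrt n}\max_k\bigl\|(\bY-\bY')_k\,\bv_k\bigl(\bz^\circ(\bY'/\sqrt n)\bigr)\bigr\|\le C\Gamma(\bY)\|\bY-\bY'\|.
\end{equation}

\begin{proposition}[Trajectory comparison]\label{prop:compare}
Let $X_{ij}=U_{ij}\ind\{|U_{ij}|\le K\sqrt n\}$. Then
\[
\cW_p\bigl(\cH(\bX),\cH(\bG)\bigr)\le(C\alpha K)^{m+1}\gamma^{-3/2}\sqrt{\nu_n}.
\]
\end{proposition}

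The rest of this section proves the proposition. Index the entries by $e=(i,j)$, and set
\[
\ell=\sqrt{\nu_n},\qquad b=C_2\sqrt{m/\gamma},\qquad\beta_e=\frac{b\,(2+|w_i|+|x_{0j}|)}{\sqrt n},
\]
where the constant $C_2\ge1$ is chosen in Lemma~\ref{lem:proj}. Then $\beta_e\ge b/\sqrt n$, and $\av{\beta^r}\le C(b/\sqrt n)^r$ for $0\le r\le70$ by regularity. We may assume
\begin{equation}\label{eq:small}
\ell b^2\le\sqrt n,
\end{equation}
because otherwise the proposition follows from $\|\cH\|\le C\sqrt{mn}$.

\subsection{Conditioning on the Gaussian summand}

\begin{lemma}[Queried directions]\label{lem:proj}
Fix a deterministic matrix $\bX'$ and $\sigma>0$, and let $\bY=\bX'+\sigma\bG$. There are projections $\cP_k$ as in Lemma~\ref{lem:cond} such that $\cH(\bY)$ is $\cF_m$-measurable and the following holds. Let $M_{k,e}=(\cP_k\bG)_e$, and let $Q_{k,e}$ be the $e$-th diagonal entry of $\cP_k$. For real $u$,
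\begin{equation}\label{eq:mart}
\E\bigl[\exp(uG_e-u^2/2)\mid\cF_k\bigr]=\exp(uM_{k,e}-u^2Q_{k,e}/2),\qquad
\E[G_e^2-1\mid\cF_k]=M_{k,e}^2-Q_{k,e}.
\end{equation}
Moreover, $\Xi_{k,e}:=\exp(5|M_{k,e}|/\beta_e+13Q_{k,e}/\beta_e^2)$ satisfies $\E\av{\Xi_k^{3p}}\le6$.
\end{lemma}

\begin{proof}
Let $\bz=\bz^\circ(\bY/\sqrt n)$ and $\bv_k=\bv_k(\bz)$. Call $k\in\cI$ \emph{admissible} if the two matrices defining $\varsigma(\bz)$, restricted to the columns $l\le k$, have all singular values at least $\sqrt\gamma/4$. The admissible indices form an initial segment of $\cI$. Let $P$ and $P'$ project onto the spans of the $\bv_l$ with $l\le k$ admissible and, respectively, even and odd. Define
\[
\cP_k\mathbf C=\mathbf C-(I-P)\mathbf C(I-P').
\]
Suppose that all indices of $\cI$ below $k$ are admissible. Running \eqref{eq:constrained} with $\cP_{k-1}\bG$ in place of $\bG$ then reproduces $\bz_1,\dots,\bz_{k-1}$, and these determine $\bv_k$, the admissibility of $k$, and $\cP_k$. In the other case, $\cP_k=\cP_{k-1}$. By induction, $\cP_k$ and the admissibility of $k$ are $\cF_{k-1}$-measurable. If all of $\cI$ is admissible, $\cP_m\bG$ determines $\bz$. If not, $\varsigma(\bz)<\sqrt\gamma/4$ and $\cH(\bY)=0$. So $\cH(\bY)$ is $\cF_m$-measurable. By Lemma~\ref{lem:cond}, $G_e$ has law $\mathcal N(M_{k,e},1-Q_{k,e})$ given $\cF_k$, which proves \eqref{eq:mart}.

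Let $e(l)=j$ for odd $l$ and $e(l)=i$ for even $l$. Admissibility gives
\[
Q_{k,e}\le P_{ii}+P'_{jj}\le\frac{16}{\gamma n}\sum_{l=1}^mv_{l,e(l)}^2,
\qquad\text{so}\qquad
\frac{Q_{k,e}}{\beta_e^2}\le\frac{16}{C_2^2}\cdot\frac1m\sum_{l=1}^m\frac{v_{l,e(l)}^2}{\omega_{l-1,e(l)}^2}.
\]
Put $r=3p$ and choose $C_2^2\ge16\cdot76\,r^2B^2$. Since $\bv_l\in\cK_l$, Jensen's inequality in $l$ gives $\av{\exp(76r^2Q_k/\beta^2)}\le3$. By \eqref{eq:mart} with $u=\pm10r/\beta_e$ and the Cauchy--Schwarz inequality,
\[
\E\Xi_{k,e}^r\le2\Bigl(\E\exp\bigl((50r^2+26r)Q_{k,e}/\beta_e^2\bigr)\Bigr)^{1/2}\le2\,\E\exp(76r^2Q_{k,e}/\beta_e^2).
\]
Averaging over $e$ completes the proof.
\end{proof}

\subsection{Replacing the entries in order of size}

Fix an entry and drop the index $e$. Let $\mu$ be the law of $X=U\ind\{|U|\le K\sqrt n\}$. By \eqref{eq:nu}, $\E[U^2;|U|\ge x]\le1\wedge\ell^2x^{-2}$ for $x\le\sqrt n$. Integrating this tail bound gives, for $0<R\le\sqrt n$,
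\begin{equation}\label{eq:tails}
\begin{gathered}
\E[|U|^r;|U|\ge R]\le\ell^2R^{r-4}\quad(r=0,1,2),\qquad
\E[|U|^3;R\le|U|<\sqrt n]\le2\ell^2/R,\\
\E[|U|^3;|U|<\sqrt n]\le2\ell,\qquad
\E[|U|^{7/2};|U|<\sqrt n]\le4\ell^{3/2},\qquad
\E[U^6;|U|<R]\le2\ell^2R^2 .
\end{gathered}
\end{equation}
Let $\kappa=\E[U^3;|U|<\sqrt n]$, and let $\upsilon$ be the centered law on the two points $\kappa\pm\sqrt{\kappa^2+1/2}$. It has variance $1/2$, third moment $\kappa$, and support in $[-5\ell,5\ell]$. For $0\le s\le1$, define
\begin{gather*}
\theta(x)=\beta^2\max(|x|,5\ell)^2,\qquad
\pi_s(x)=(1+\theta(x))(s-\theta(x))_+,\qquad\bar\pi_s=\int\pi_s\,d\mu,\\
\mu_s=(1-\pi_s)\mu+\bar\pi_s\bigl((1-s)\upsilon+s\delta_0\bigr),\qquad\sigma_s^2=\frac{s+s^2}2 .
\end{gather*}
Since $0\le\pi_s\le1$, $\mu_s$ is a probability measure. An entry of value $x$ is left alone until time $\theta(x)$, when the Gaussian noise has become strong enough to hide it. The law $\upsilon$ keeps the third moment almost constant for small $s$, which avoids a factor $\log n$ in the final bound.

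Let $\bX_s$ have independent entries with laws $\mu_{e,s}$, and let $\bY_s=\bX_s+\sigma_s\bG$ with $\bG$ independent of $\bX_s$. Put $s_0=\ell^2b^2/n$, which is at most $1$ by \eqref{eq:small}. Since $\theta\ge s_0$, the matrix $\bX_{s_0}$ has the law of $\bX$.

\begin{lemma}[Moments along the path]\label{lem:path}
For all $s$, we have $|\int x\,d\mu_s|\le C\ell\beta^2$. Also, $\int x^2d\mu_1\le C\ell^2\beta^2$. The variables $\Gamma(\bX_s)$, $\Gamma(\bY_s)$, and $\Gamma(\bG)$ have $L^{3p}$ norms at most $\Gamma_*:=\gamma^{-1/2}(C\alpha K)^m$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto(1+\theta)(s-\theta)_+$ is $2$-Lipschitz on $[0,\infty)$. Hence
\begin{equation}\label{eq:pilip}
0\le\theta(x)-\theta(0)\le\beta^2x^2,\qquad|\pi_s(x)-\pi_s(0)|\le1\wedge2\beta^2x^2 .
\end{equation}
Since $\E U=0$, \eqref{eq:tails} gives $|\int x(1-\pi_s)\,d\mu|\le2\ell^2n^{-3/2}+4\ell\beta^2\le C\ell\beta^2$. Next, $1-\pi_1=1\wedge\theta^2\le25\ell^2\beta^2+(1\wedge\beta^4x^4)$. The second bound follows from \eqref{eq:tails} with $R=1/\beta$. The first bound and \eqref{eq:small} give
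\begin{equation}\label{eq:mean}
\|\E\bX_s\|_F\le C\ell b^2\le C\sqrt n .
\end{equation}
As $\mu_s\le\mu+\upsilon+\delta_0$, Lemma~\ref{lem:norm} applies to $\bX_s$ with $r=3pm\le3p\log n$. Together with the standard bound $(\E\|\bG\|^r)^{1/r}\le C\sqrt n$ for $r\le n$, this proves the last claim.
\end{proof}

For $s\in[s_0,1]$, let $R=\sqrt s/\beta$, so that $R\le\sqrt n$. Let $J=\{x:\theta(x)<s\}$. Thus $J=(-R,R)$ if $R>5\ell$, and $J$ is empty otherwise. The curve $\mu_s$ is Lipschitz in total variation. Outside a countable set of times, its derivative is
\[
\dot\mu_s=-(1+\theta)\ind_J\,\mu+\mathsf a_0\bigl((1-s)\upsilon+s\delta_0\bigr)+\bar\pi_s(\delta_0-\upsilon),
\qquad\mathsf a_r:=\int_Jx^r(1+\theta)\,d\mu .
\]
Define the linear functional
\[
\cD\varphi=\int\varphi\,d\dot\mu_s+\frac{1+2s}4\int_J\varphi''\,d\mu_s .
\]
It annihilates constants, and it is zero when $J$ is empty.

\begin{lemma}[Approximate matching of three moments]\label{lem:D}
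Let $R>5\ell$. Then $\mu_s(J)=\mu(J)\ge1/2$, and every entire function $\varphi$ satisfies
\[
|\cD\varphi|\le C\bigl(\ell^{3/2}R^{-7/2}+s\ell R^{-3}\bigr)\sup_{x\in\mathbb C,\,|x|\le2R}|\varphi(x)|.
\]
\end{lemma}

\begin{proof}
The measures $\mu_s$ and $\mu$ agree outside $J$, and $\mu(J^c)\le R^{-2}$. This proves the first claim. Put $\epsilon_r=\ell^{3/2}R^{r-7/2}+s\ell R^{r-3}$. Since $1\le\ell\le R$, we have $\ell^2R^{r-4}\le\epsilon_r$ and $\ell\epsilon_2\le\epsilon_3$. By \eqref{eq:tails}, the integrals $\int_Jx^rd\mu$ for $r=1,2,3$ equal $0,1,\kappa$ up to $O(\epsilon_r)$. Also, $\theta(0)\le25\ell^2/R^2$, and
\[
\beta^2\int_J|x|^{r+2}d\mu\le2s\ell R^{r-3}\le2\epsilon_r\qquad(r\ge1).
\]
With \eqref{eq:pilip}, these facts give
\[
\mathsf a_1=O(\epsilon_1),\qquad\mathsf a_2=1+O(\epsilon_2),\qquad\mathsf a_3=\kappa+O(\epsilon_3),\qquad\int_Jx\,d\mu_s=O(\epsilon_1).
\]
On $J$ we have $|\pi_s-s|\le2\theta$, and $\int_J\theta\,d\mu\le26\ell^2/R^2$. Hence $\mathsf a_0-1$, $\bar\pi_s-s$, and $\mu(J)-1$ are all $O(\epsilon_2)$. Therefore $\cD x=-\mathsf a_1=O(\epsilon_1)$, and
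\begin{align*}
\cD x^2&=-\mathsf a_2+\tfrac12\bigl((1-s)\mathsf a_0-\bar\pi_s\bigr)+\tfrac12(1+2s)\mu(J)=O(\epsilon_2),\\
\cD x^3&=-\mathsf a_3+\kappa\bigl((1-s)\mathsf a_0-\bar\pi_s\bigr)+\tfrac32(1+2s)\int_Jx\,d\mu_s=-2s\kappa+O(\epsilon_3)=O(\epsilon_3).
\end{align*}
In addition, $\int x^4d|\dot\mu_s|+\int_Jx^2d\mu_s\le C\ell^{3/2}R^{1/2}\le C\epsilon_4$ by \eqref{eq:tails}. Expand $\varphi$ to third order at $0$. The preceding bounds give $|\cD\varphi|\le C\sum_{r=1}^4\epsilon_r\sup_J|\varphi^{(r)}|$. Cauchy's estimate $\sup_J|\varphi^{(r)}|\le r!R^{-r}\sup_{|x|\le2R}|\varphi(x)|$ completes the proof.
\end{proof}

\subsection{The speed of the trajectory law}

\begin{lemma}[Length of the path]\label{lem:speed}
$\cW_p(\cH(\bY_{s_0}),\cH(\bY_1))\le Cm\Gamma_*\ell b^2$.
\end{lemma}

\begin{proof}
Fix $\psi\in C_c^\infty$ and let $\Phi=\psi\circ\cH$. We write the derivative of $\E\Phi(\bY_s)$ first as an expectation against a martingale, and then in the form required by Theorem~\ref{thm:ags}. In this proof, $X_e$ denotes an entry of $\bX_s$.

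\emph{Step 1: the derivative.} The Gaussian convolution of the bounded function $\Phi$ solves the heat equation and has bounded derivatives of every order, uniformly over variances at least $\sigma_{s_0}^2$. Hence $s\mapsto\E\Phi(\bY_s)$ is Lipschitz on $[s_0,1]$. Let $\varphi_e(x)$ be the expectation of $\Phi(\bY_s)$ when $X_e$ is replaced by $x$. For almost every $s$, the product rule gives
\begin{equation}\label{eq:deriv}
\frac d{ds}\E\Phi(\bY_s)=\sum_e\Bigl(\cD_e\varphi_e+\frac{1+2s}4\int_{J_e^c}\varphi_e''\,d\mu_{e,s}\Bigr).
\end{equation}
Replacing $X_e$ by $x$ has the same effect as shifting $G_e$ by $u_e(x):=(x-X_e)/\sigma_s$, and the resulting matrix is independent of $X_e$. The Gaussian change of measure therefore gives, when $J_e$ is nonempty,
\[
\varphi_e(x)=\E\Bigl[\frac{\ind\{X_e\in J_e\}}{\mu_e(J_e)}\,\Phi(\bY_s)\exp\bigl(u_e(x)G_e-u_e(x)^2/2\bigr)\Bigr].
\]
Similarly, $\int_{J_e^c}\varphi_e''\,d\mu_{e,s}=\sigma_s^{-2}\E[\ind\{X_e\notin J_e\}\Phi(\bY_s)(G_e^2-1)]$. Define
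\[
\Lambda_e(M,Q)=\frac{\ind\{X_e\in J_e\}}{\mu_e(J_e)}\,\cD_e\Bigl[x\mapsto\exp\bigl(u_e(x)M-u_e(x)^2Q/2\bigr)\Bigr]
+\ind\{X_e\notin J_e\}\frac{1+2s}{4\sigma_s^2}(M^2-Q),
\]
where the first term is absent if $J_e$ is empty. Apply Lemma~\ref{lem:proj} conditionally on $\bX_s$, and put $S_k=\sum_e\Lambda_e(M_{k,e},Q_{k,e})$. By \eqref{eq:mart}, $(S_k)$ is a martingale given $\bX_s$. It starts at $S_0=0$, because $\cD_e1=0$. Since $\Phi(\bY_s)$ is $\cF_m$-measurable given $\bX_s$, \eqref{eq:deriv} becomes
\begin{equation}\label{eq:score}
\frac d{ds}\E\Phi(\bY_s)=\E[\Phi(\bY_s)S_m]=\sum_{k=1}^m\E\bigl[\Phi(\bY_s)(S_k-S_{k-1})\bigr].
\end{equation}

\emph{Step 2: a velocity field.} Let $\Psi_k$ be the matrix with entries $\partial_M\Lambda_e(M_{k,e},Q_{k,e})$. Condition on $\bX_s$, $\cF_{k-1}$, and $(I-\cP_k)\bG$. The remaining randomness is the standard Gaussian $\zeta=(\cP_k-\cP_{k-1})\bG$. The array $Q_k$ is fixed and $M_k=M_{k-1}+\zeta$. So $S_k$ is a smooth function of $\zeta$, with mean $S_{k-1}$ and gradient $(\cP_k-\cP_{k-1})\Psi_k$. We use the Gaussian covariance identity
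\[
\operatorname{Cov}(f(\zeta),g(\zeta))=\E\Bigl[\nabla f(\zeta)\cdot\int_0^1\E_{\zeta'}\nabla g\bigl(t\zeta+\sqrt{1-t^2}\,\zeta'\bigr)\,dt\Bigr],
\]
where $\zeta'$ is an independent copy of $\zeta$. It applies to $f=\Phi(\bY_s)$ and $g=S_k$, which are locally Lipschitz with gradients of at most exponential growth. Denote the inner integral by $\mathbf T_k$. It does not depend on $\psi$, and Jensen's inequality gives $\E\|\mathbf T_k\|_F^r\le\E\|\Psi_k\|_F^r$ for $r\ge1$. By \eqref{eq:score} and the chain rule,
\[
\frac d{ds}\E\psi(\cH(\bY_s))=\E\bigl[\nabla\psi(\cH(\bY_s))\cdot\mathbf t_s\bigr],\qquad
\mathbf t_s:=\sigma_s\,D\cH(\bY_s)\Bigl[\sum_k\mathbf T_k\Bigr].
\]
The differential $D\cH(\bY_s)$ exists almost surely, because $\cH$ is locally Lipschitz and $\bY_s$ has a density. Realize the $\bX_s$ jointly by the quantile coupling. The conditional expectation of $\mathbf t_s$ given $(s,\cH(\bY_s))$ under $ds\otimes\PP$ is then a Borel field as in Theorem~\ref{thm:ags}; its integrability follows from Step 3. By \eqref{eq:Hlip}, Lemma~\ref{lem:path}, and H\"older's inequality,
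\begin{equation}\label{eq:length}
\cW_p(\cH(\bY_{s_0}),\cH(\bY_1))\le\int_{s_0}^1\|\mathbf t_s\|_{L^p}\,ds
\le C\Gamma_*\sum_{k=1}^m\int_{s_0}^1\sqrt s\,\bigl\|\,\|\Psi_k\|_F\bigr\|_{L^{3p/2}}\,ds .
\end{equation}

\emph{Step 3: the size of $\Psi_k$.} Suppose that $X_e\in J_e$. For complex $|x|\le2R_e$, we have $|u_e(x)|\le3R_e/\sigma_s\le5/\beta_e$. The $M$-derivative of the exponential in $\Lambda_e$ is therefore at most $5\Xi_{k,e}/\beta_e$ on this disc, and Lemma~\ref{lem:D} bounds $\Psi_{k,e}$.

Suppose instead that $X_e\notin J_e$. Then $|\Psi_{k,e}|\le C|M_{k,e}|/s\le C\Xi_{k,e}\beta_e^{-1}R_e^{-2}$. In this case $R_e\le5\ell D_e$, where $D_e:=1+(|X_e|\wedge\sqrt n)/\ell$. Hence $R_e^{-2}\le C(\ell D_e)^{3/2}R_e^{-7/2}$.

Substituting $R_e=\sqrt s/\beta_e$, we obtain in both cases
\[
|\Psi_{k,e}|\le C\,\Xi_{k,e}D_e^{3/2}\bigl(\ell^{3/2}\beta_e^{5/2}s^{-7/4}+\ell\beta_e^2s^{-1/2}\bigr).
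\]
Square, sum over $e$, and apply H\"older's inequality with exponents $14$, $7/6$, and $14$. This gives
\[
\|\Psi_k\|_F\le C\av{\Xi_k^{28}}^{1/28}\av{D^{7/2}}^{3/7}\bigl(\ell^{3/2}b^{5/2}n^{-1/4}s^{-7/4}+\ell b^2s^{-1/2}\bigr).
\]
The first random factor is bounded in $L^{3p}$ by Lemma~\ref{lem:proj}, since $3p\ge28$. The $nN$ variables $D_e^{7/2}$ are independent, have means at most $C$ by \eqref{eq:tails}, and are bounded by $Cn^2$. By Lemma~\ref{lem:ros}, the second random factor is also bounded in $L^{3p}$. Each integral on the right of \eqref{eq:length} is thus at most a constant times
\[
\int_{s_0}^1\bigl(\ell^{3/2}b^{5/2}n^{-1/4}s^{-5/4}+\ell b^2\bigr)ds\le4\ell^{3/2}b^{5/2}(ns_0)^{-1/4}+\ell b^2=5\ell b^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
It remains to treat the two ends of the path. By \eqref{eq:Hlip},
\[
\|\cH(\bX_{s_0})-\cH(\bY_{s_0})\|_{L^p}\le C\Gamma_*\sqrt{ns_0}=C\Gamma_*\ell b .
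\]
At the other end, $\bY_1=\bX_1+\bG$, and the vector $\bv=\bv_k(\bz^\circ(\bG/\sqrt n))$ is independent of $\bX_1$. Take $k$ odd; the even case is the same after transposition. The entries of $\bX_1$ are bounded by $K\sqrt n$ and have second moments at most $C\ell^2\beta_e^2$. By \eqref{eq:Kmom}, $n^{-1}\sum_e\beta_e^2|v_j|^r\le Cb^2$ for $r\le2p$. Given $\bG$, the product $\bX_1\bv$ is a sum of $nN$ independent vectors. Lemma~\ref{lem:ros} and \eqref{eq:mean} give
\[
n^{-1/2}\|\bX_1\bv\|_{L^{2p}}\le C\Bigl(\ell b^2+\ell b+(K^{2p-2}\ell^2b^2)^{1/(2p)}\Bigr)\le CK\ell b^2 .
\]
The first inequality in \eqref{eq:Hlip} now yields $\|\cH(\bY_1)-\cH(\bG)\|_{L^p}\le CmK\Gamma_*\ell b^2$. Add these two bounds to Lemma~\ref{lem:speed}, use $b^2=C_2^2m/\gamma$, and absorb powers of $m$ into $C^m$.
\end{proof}

\section{Proofs of the Main Theorems}\label{sec:proof}

We may assume $p\ge12$. Call an event \emph{likely} if its complement has probability at most $Cn^{-p-1}$ for $n\ge n_0$. Let $\bX$ be the truncated matrix of Proposition~\ref{prop:compare}, so that $\bA=\bX/\sqrt n$ on $\cM_K$. Its entries have means at most $\nu_nn^{-3/2}$ in absolute value. By Lemmas~\ref{lem:ros} and \ref{lem:norm}, the following event is likely under any coupling:
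\begin{equation}\label{eq:likely}
\|\bX\|\le CK\sqrt n,\qquad\max_k\|\tz_k\|\le C_1\sqrt n,\qquad\max_k\bigl(\|\tv_k\|+\|\bw_k\|\bigr)\le C\sqrt n .
\end{equation}

\subsection{Removing the constraints}

\begin{proposition}[Residual coupling]\label{prop:res}
Let $E=(C\alpha K)^{m+2}\gamma^{-3/2}\sqrt{\nu_n}$, with $C$ large enough. There is a coupling such that
\[
\PP\bigl(\cM_K\cap\{\res(\bA)>Eu+CK\sqrt n\,|\rho_n-\rho|\}\bigr)\le u^{-p}\qquad\text{for }1\le u\le\sqrt n/E .
\]
\end{proposition}

\begin{proof}
First let $\rho=\rho_n$. Given regular side data, couple $\bX$ and $\bG$ so that $(\cH(\bX),\cH(\bG))$ is optimal for $\cW_p$. This can be done measurably in the side data \cite[Corollary~5.22]{Vil09}. For other side data, take $\bX$ and $\bG$ independent. Draw $\bA$ from its conditional law given $\bX$, and construct $\tz$ from $\bG$ by Proposition~\ref{prop:gauss}. Given the side data, $\bA$ and $\tz$ each have the required law.

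Let $\mathcal E$ be the event that the side data are regular and $\tz\in\cG$. Regularity is likely. Since $|\tv_k|\le L\bom_{k-1}(1+|\tz_{k-1}|)$ coordinatewise, \eqref{eq:B} and Lemma~\ref{lem:ros} show that it is likely that $\tv_k\in\cK_k$ for all $k$. For $k\equiv l$, the Gram entry $n^{-1}\tv_k^*\tv_l$ is within $Cn^{-1/2}$ of $\E Z_kZ_l$ in $L^p$. Therefore
\[
\PP(\mathcal E^c)\le Cn^{-p-1}+\Bigl(\frac{Cm}{\gamma\sqrt n}\Bigr)^p\le\frac{u^{-p}}3
\]
in the stated range of $u$.

On $\mathcal E$ we have $\bv_k(\tz)=\tv_k$. So $\tz$ solves \eqref{eq:constrained} for the matrix $\bG/\sqrt n$, up to errors of norm at most $\res(\bG/\sqrt n)$. By \eqref{eq:stab}, $\|\cH(\bG)-\Theta(\tz)\|\le\Gamma(\bG)\res(\bG/\sqrt n)$. Write $\bz^\circ=\bz^\circ(\bX/\sqrt n)$. Propositions~\ref{prop:gauss} and \ref{prop:compare} and inequality \eqref{eq:invert} give
\begin{equation}\label{eq:close}
\bigl\|\ind_{\mathcal E}\,\bigl(\|\bz^\circ-\tz\|\wedge\sqrt n\bigr)\bigr\|_{L^p}\le(C\alpha K)^{m+1}\gamma^{-3/2}\sqrt{\nu_n}.
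\end{equation}
On $\mathcal E\cap\cM_K$, for $k\in\cI$,
\[
\br_k(\bA)=\bA_k\bigl(\tv_k-\bv_k(\bz^\circ)\bigr)-\bar c_k\bigl(\tv_{k-1}-\bv_{k-1}(\bz^\circ)\bigr)-(\tz_k-\bz_k^\circ).
\]
Lemma~\ref{lem:white} expresses the other residuals through these. If \eqref{eq:likely} also holds, then $\res(\bA)\le C\alpha K\|\bz^\circ-\tz\|$. Markov's inequality applied to \eqref{eq:close} proves the claim. The truncation at $\sqrt n$ is harmless because $Eu\le\sqrt n$.

For general $\rho$, put $\vartheta=\sqrt{\rho_n/\rho}$ and replace every $f_t$ by $\vartheta f_t$. At ratio $\rho_n$, the new maps have the same Gaussian variables as the old maps at ratio $\rho$. In particular, $\alpha$ and $\gamma$ are unchanged. For odd $k$, the vector $\tv_k$ is multiplied by $\vartheta$ and $\bar c_k$ is divided by $\vartheta$. On $\cM_K$ and \eqref{eq:likely}, the residuals thus change by at most $CK\sqrt n|\rho_n-\rho|$. Apply the first case with $2u$ in place of $u$, and enlarge $C$.
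\end{proof}

\subsection{Removing the dependence on the covariances}

\begin{lemma}[Perturbation by random signs]\label{lem:dither}
Let $\delta=(\nu_n/n)^{1/9}$. For $C$ large enough, if $(CK)^{m+2}\delta\le1$, there is a coupling under which it is likely that either $\cM_K$ fails or
\[
\res(\bA)\le(CK)^{m+2}\sqrt n\,(\delta+|\rho_n-\rho|).
\]
\end{lemma}

\begin{proof}
Attach independent random signs $\iota_1,\dots,\iota_m$ to each side variable, and let $F_k'=F_k+\delta\iota_k$. The proof of Proposition~\ref{prop:res} uses only that the side variables are i.i.d.\ and that $|F_k(0,\cdot)|\le L\omega$ for a weight $\omega\ge1$ with finite moments. It therefore applies to the $F_k'$, with the same weights.

Construct the two state evolutions together. Within each parity, let $(Z_k,Z_k')_k$ be jointly Gaussian, independent of the side variables and signs, with covariance $a_k$ times the Gram matrix of $(V_k,V_k')_k$. Then
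\[
\|Z_k-Z_k'\|_{L^2}=\sqrt{a_k}\,\|V_k-V'_k\|_{L^2}\le\sqrt{a_k}\,\bigl(L\|Z_{k-1}-Z'_{k-1}\|_{L^2}+\delta\bigr).
\]
Hence $\|Z_k-Z_k'\|_{L^2}\le C^m\delta\le1$, and the primed system satisfies Assumption~\ref{ass:maps} with $L+1$. The signs add $\delta^2I$ to the Gram matrix of the $V_k'$. So we may take $\alpha'=1$ and $\gamma'=\delta^2/C$. Apply Proposition~\ref{prop:res} with $u=(n/\nu_n)^{1/18}$ and exponent $18(p+1)/\varepsilon$. Since $\delta^{-3}\sqrt{\nu_n}\,u=\delta\sqrt n$, this gives the desired bound for the primed residuals.

Draw the rows of $\tz$ from their conditional laws given the rows of $\tz'$, using new randomness. Then $\tz$ is a state evolution sample for the original maps, and it is likely that $\|\tz_k-\tz_k'\|+\|\tv_k-\tv_k'\|\le C^m\delta\sqrt n$ for all $k$. With \eqref{eq:likely}, this controls every term of $\br_k-\br_k'$ except $(\bar c_k-\bar c_k')\tv_{k-1}$.

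Let $\sigma,\sigma'$ be the standard deviations of $Z_{k-1},Z'_{k-1}$. Integration by parts gives $\bar c_k\sigma=a_k\E[ZF_k(\sigma Z,W_{k-1})]$, and the same formula gives $\bar c_k'\sigma'$ when $\sigma$ is replaced by $\sigma'$. Hence $|\bar c_k-\bar c_k'|\sigma\le C|\sigma-\sigma'|\le C^m\delta$. By \eqref{eq:SE}, it is likely that $\|\tv_{k-1}\|^2\le Cn(\sigma^2+n^{-1/4})$, simultaneously for all $k$. Since $n^{-1/4}\le\delta^2$, the remaining term is at most $C^m\delta\sqrt n$.
\end{proof}

\subsection{From residuals to trajectories}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Let $\bz$ solve \eqref{eq:single}. Then
\[
\bz_k-\tz_k=\bA_k(\bv_k-\tv_k)-c_k(\bv_{k-1}-\tv_{k-1})-(c_k-\bar c_k)\tv_{k-1}+\br_k(\bA).
\]
Put $\Delta_k=\|\bz_k-\tz_k\|$, with $\Delta_0=\Delta_{-1}=0$. On $\cM_K$ and \eqref{eq:likely},
\begin{equation}\label{eq:rec}
\Delta_k\le CK\Delta_{k-1}+C\Delta_{k-2}+C\sqrt n\,|c_k-\bar c_k|\ind\{k\ge2\}+\res(\bA).
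\end{equation}
For deterministic coefficients, the third term vanishes. For empirical ones, let $\tilde c_k$ be the empirical coefficient evaluated at $\tz_{k-1}$, and put $\varpi=\sqrt n\max_k|\tilde c_k-\E\tilde c_k|$. Lemma~\ref{lem:ros} gives $\|\varpi\|_{L^r}\le C_rm$ for every $r$. Under (D1),
\[
\sqrt n\,|c_k-\bar c_k|\le C\Delta_{k-1}+\varpi+C\sqrt n\,|\rho_n-\rho|.
\]
In both cases, iterating \eqref{eq:rec} gives
\[
\Delta\le(CK)^m\bigl(\res(\bA)+\varpi+\sqrt n\,|\rho_n-\rho|\bigr).
\]
Note that $2m+2=4T+6$. The event in (a) is empty unless $2Eu\le\sqrt n$. In that range, apply Proposition~\ref{prop:res} with $2u$, and Markov's inequality to $\varpi$. The event in (b) is empty unless Lemma~\ref{lem:dither} applies. In that range, use the lemma and the likely bound $\varpi\le n^{1/4}\le\delta\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\widetilde\Err(\phi)$ be the analogue of $\Err(\phi)$ for the state evolution sample. By Lemma~\ref{lem:ros}, its $L^r$ norm is at most $C_rL_\phi mn^{-1/2}$. On \eqref{eq:likely}, the Cauchy--Schwarz inequality gives
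\begin{equation}\label{eq:PL}
\Err(\phi)\le\widetilde\Err(\phi)+CL_\phi\Bigl(\sqrt m+\frac\Delta{\sqrt n}\Bigr)\frac\Delta{\sqrt n}.
\end{equation}
The joint law of $\Err(\phi)$ and $\bA$ does not depend on the coupling. Part (a) therefore follows from Theorem~\ref{thm:coupling}(a) by taking $K$ and $u$ large.

For (c), choose $c$ so small that $(CK_n)^{4T_n+6}\le n^{\varepsilon/18}$, which is possible because $K_n\ge2$. Theorem~\ref{thm:coupling}(b) gives $\Delta/\sqrt n=O_\PP(n^{-\varepsilon/18})$. Now use \eqref{eq:PL} with $m=O(\log n)$.

For (b), fix $K$. Call a sequence $Y_n\ge0$ \emph{negligible} if $\sum_n\PP(\cM_K\cap\{Y_n>\eta\})<\infty$ for every $\eta>0$. Proposition~\ref{prop:res}, with $u=n^{\varepsilon/4}$ and $p\ge8/\varepsilon$, shows that $\res(\bA)/\sqrt n$ is negligible. We prove by induction that each $\Delta_k/\sqrt n$ is negligible. By \eqref{eq:rec}, it suffices to deduce from the induction hypothesis that $|c_k-\bar c_k|$ is negligible, for empirical coefficients and $k\ge2$.

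Let $\psi=\partial_1F_k$, and define on $\R^2$ the functions $\psi^\pm(x)=\pm\sup_{x'}\{\pm\psi(x')-M\|x-x'\|\}$. They are $M$-Lipschitz and bounded by $L$, and $\psi^-\le\psi\le\psi^+$. As $M\to\infty$, they converge to $\psi$ at its continuity points. Given $\eta>0$, condition (D0) thus provides $M$ with $\E(\psi^+-\psi^-)(Z_{k-1},W_{k-1})\le\eta$. Then $|c_k-\bar c_k|$ is at most $C(\eta+M\Delta_{k-1}/\sqrt n+|\rho_n-\rho|)$ plus the sampling errors of two bounded i.i.d.\ averages. Those errors are negligible by Lemma~\ref{lem:ros}. As $\eta$ is arbitrary, the induction is complete.

By \eqref{eq:PL}, $\Err(\phi)$ is negligible. Letting $K\to\infty$ gives the statement in probability. The Borel--Cantelli lemma, applied for each integer $K$, gives the almost-sure statement.
\end{proof}

\section{The Rate and the Tail Conditions Are Sharp}\label{sec:sharp}

\subsection{The dependence on the tail parameter}

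\begin{proposition}[Lower bound]\label{prop:lower}
Let $n=N$, $T=0$, and $f_0\equiv1$. Let the $U_{ij}$ be standardized Bernoulli variables with parameter $q_n\in[n^{\varepsilon-1},1/4]$. Then $\nu_n\asymp1/q_n$, and $\cM_1$ always holds. Under every coupling, $\Delta^2\ge(1/12-o_\PP(1))\nu_n$. For $\phi(x,y)=\sin x$, the error $\Err(\phi)$ is not $o_\PP(\sqrt{\nu_n/n})$.
\end{proposition}

\begin{proof}
A direct computation gives $\nu_n=(1-q_n)^2/q_n$. The coordinates of $\bb^0$ lie in a fixed translate of $h\mathbb Z$, where $h=(nq_n(1-q_n))^{-1/2}\to0$. The coordinates of $\tilde\bb^0$ are i.i.d.\ standard Gaussians. Their distances to this set, divided by $h$, are i.i.d.\ and converge in law to the uniform distribution on $[0,1/2]$. Hence $\Delta^2\ge nh^2(1/12-o_\PP(1))$, and $nh^2\ge\nu_n$.

Next, Taylor expansion of the characteristic function gives
\[
\log\E\exp(\mathrm ib_1^0)=-\tfrac12-\tfrac{\mathrm i}6(1-2q_n)h+O(h^2).
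\]
Thus $|\E\sin b^0_1|\asymp h\asymp\sqrt{\nu_n/n}$, whereas $\E\sin B^0=0$. The coordinates of $\bb^0$ are independent, so $\av{\sin\bb^0}/h$ is bounded in $L^2$. Its mean stays away from zero, so it cannot tend to zero in probability.
\end{proof}

\subsection{The horizon}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
Suppose $\tau<\infty$. Then $\nu_n=O(1)$, and $\PP(\cM_{K_n})\to1$ whenever $K_n\to\infty$. Given $T_n=o(\log n)$, let $K_n$ grow so slowly that $(T_n+1)\log K_n=o(\log n)$, and apply Theorem~\ref{thm:main}(c). If $\tau=0$, then $\PP(\cM_2)\to1$, and we may take $K_n=2$. This proves sufficiency in both parts.

For necessity, let $X_0\sim\mathcal N(0,1)$ and $f_0(x,y)=y$, and let all the other maps be $(x,y)\mapsto x$. All state evolution variances equal $1$. So do all Onsager coefficients that enter the recursion, whether empirical or deterministic. Let $\bu,\bv$ be left and right unit singular vectors of $\bA$ for the singular value $\|\bA\|$. Put $y_0=\bv^*\bx_0$, $y_{2t+1}=\bu^*\bb^t$, and $y_{2t+2}=\bv^*\bh^{t+1}$. Then $y_0$ is standard Gaussian and independent of $\bA$, and
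\[
y_1=\|\bA\|y_0,\qquad y_{k+1}=\|\bA\|y_k-y_{k-1}.
\]
Let $K\ge2$. Off $\cM_K$ we have $\|\bA\|\ge K$, and induction gives $|y_{k+1}|\ge(K-1)|y_k|$. Therefore, on $\cM_K^c$,
\begin{equation}\label{eq:blow}
\av{(\bh^{T+1})^2}\ge ny_0^2\qquad\text{whenever }(K-1)^{2T+2}\ge n .
\end{equation}
State evolution predicts the value $1$.

Suppose $\tau>0$, and choose $x_j\to\infty$ with $x_j^4\PP(|U|>x_j)\to\tau$. Given $c>0$, fix $K$ with $2c\log(K-1)\ge1$, and let $n_j=\lfloor(x_j/K)^2\rfloor$. Then $\liminf_jn_j^2\PP(|U|>K\sqrt{n_j})\ge\tau/K^4$. So $\PP(\cM_K^c)$ stays away from zero along $(n_j)$. By \eqref{eq:blow}, state evolution fails at horizon $\lfloor c\log n\rfloor$. This proves (b).

If $\tau=\infty$, choose $K_j\to\infty$ so slowly that $n_j=\lfloor(x_j/K_j)^2\rfloor$ and $n_j^2\PP(|U|>x_j)$ both diverge. Pass to a subsequence on which $n_j$ is increasing. Along it, $\PP(\cM_{K_j}^c)\to1$. Put $T_{n_j}=\lceil\log n_j/\log(K_j-1)\rceil$, and $T_n=0$ for other $n$. Then $T_n=o(\log n)$, and \eqref{eq:blow} shows that state evolution fails. This proves (a).
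\end{proof}

\section{Scope}\label{sec:scope}

In the examples, $\rho_n-\rho=O(n^{-1/2})$, and the coefficients are as in Theorem~\ref{thm:main}.

\begin{example}[Finite fourth moment]
Under the uniform integrability condition of \cite{DK26}, $\nu_n=O(1)$ and $\PP(\cM_2)\to1$. Theorem~\ref{thm:main} gives the rate $n^{-1/2}$ and the horizon $c\log n$. Suppose that the $U_{ij}$ come from one infinite i.i.d.\ array with a finite fourth moment. Then $\sum_{i,j}\PP(U_{ij}^2>i\vee j)<\infty$, so $\sup_n\max_{ij}|A_{ij}|$ is almost surely finite. State evolution therefore holds almost surely along the full sequence. The same is true for any joint realization of the matrices if a moment of order above six is uniformly bounded.
\end{example}

\begin{example}[Infinite fourth moment]
A standardized Student law with four degrees of freedom has $0<\tau<\infty$. It violates the moment conditions of both \cite{DK26} and \cite{WZF24}. State evolution holds for it at rate $n^{-1/2}$, and up to every horizon $o(\log n)$. For the linear algorithm of Section~\ref{sec:sharp}, it fails at $\lfloor c\log n\rfloor$ for every $c>0$.
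\end{example}

\begin{example}[Sparse matrices]
Let the $U_{ij}$ be standardized Bernoulli variables with parameter $d/n$, where $n^\varepsilon\le d\le n/4$. The rate is $d^{-1/2}$, it is optimal, and convergence is almost sure. The case $d=n^{2/3}$ is the sparse ensemble that \cite{DK26} lists as outside its hypotheses.
\end{example}

\begin{example}[Soft thresholding]
A soft-threshold denoiser satisfies (D0) whenever its Gaussian input has positive variance. Theorem~\ref{thm:main}(b) then applies with empirical coefficients. With deterministic coefficients, all parts of Theorem~\ref{thm:main} apply.
\end{example}

\begin{remark}[Limitations]
The exponents $4T+6$, $3/2$, and $1/9$ in Theorem~\ref{thm:coupling} are not claimed to be optimal. Rates for empirical coefficients are proved only under (D1). We do not treat variance profiles, dependent entries, subpolynomial degrees, or the non-separable maps allowed in \cite{Ree25}.
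\end{remark}

\appendix

\section{Proof of the Operator-Norm Estimate (Section~\ref{sec:prelim})}\label{app:norm}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Put $R=n^{1/2-\varepsilon/8}$. Write $\bX=\bX'+\bX''$, where $\bX''$ contains the entries of absolute value at least $R$. Then
\[
\PP(X''_{ij}\ne0)\le C\nu_nR^{-4}\le Cn^{-1-\varepsilon/2},\qquad|\E X''_{ij}|\le C\nu_nR^{-3}\le Cn^{-1/2}.
\]
In particular, $\|\E\bX'\|\le C\sqrt n$.

We use the following bound of Bandeira and van Handel \cite[Corollary~3.12 and Remark~3.13]{BvH16}. A symmetric $d\times d$ matrix with independent centered entries bounded by $R$, and with row sums of variances at most $v$, has norm above $C\sqrt v+t$ with probability at most $d\exp(-t^2/(CR^2))$. Apply this to the symmetric dilation of $\bX'-\E\bX'$. For $r\le q\log n$, it gives
\[
(\E\|\bX'\|^r)^{1/r}\le C\sqrt n+CR\sqrt{r+\log n}\le C_q\sqrt n .
\]

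Let $D$ be the largest number of nonzero entries in a row or column of $\bX''$. The Schur test gives $\|\bX''\|\le CK\sqrt n\,D$. With $t=\frac\varepsilon2\log n$, independence gives
\[
\E\exp(tD)\le(n+N)\exp\bigl(Cn^{-\varepsilon/2}\exp(t)\bigr)\le Cn .
\]
Hence $\|D\|_{L^r}\le C(1+r/\log n)\le C_q$. This proves the moment bound. Markov's inequality with $r=q\log n$ gives the tail bound.
\end{proof}

\end{document}
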